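# Network Symmetry Sets the Growth Rate of Trajectory-Aware Unlearning Certificates for Homogeneous Convex Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-aware decentralized unlearning reads the training log and certifies how far the trained model is from the model retrained without a client. We ask how small a certificate that is valid for all data can be when the clients happen to hold identical datasets. Consider $n$ steps of decentralized SGD on convex $L$-smooth losses, with a fixed symmetric gossip matrix that has a spectral gap, gradient noise $\sigma$, and constant step size $\gamma\le 1/L$. Put $\eta=\gamma L$ and let $\eta n$ be large. The true sensitivity is then $O(\gamma\sigma\sqrt n)$. We prove that the best certificate has worst-case size
$$\tilde\Theta\big(\gamma\sigma(\eta^{1/4}n^{3/4}+\eta^{r}n)\big),$$
where the worst case allows any dimension and any initial optimality gap, and constants depend on the network and the number of local steps. The linear term is absent exactly when the bipartite double cover of the network is vertex-transitive. Otherwise $r$ is $1$ or $2$, according to a combinatorial criterion. All three cases occur at the same spectral gap. The lower bound holds even for certificates that may fail with constant probability, and the upper bound is attained by one that never fails.

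## 1. Introduction

A client that leaves a decentralized learning system may ask for its influence to be removed. A common certified response bounds the *sensitivity*, the distance between the trained and retrained models, and hides that distance with Gaussian noise. A smaller bound permits less noise or a later checkpoint.

TRACE-DU (Wu et al., 2026), like its server-based predecessor SIFU (Fraboni et al., 2024), computes its bound from the training trajectory. For convex losses, both methods add one norm per round. Sampling noise alone can make this sum grow linearly in the number of rounds $t$, although the sensitivity of identical clients grows at most like $\sqrt t$. We determine how much of this gap any use of the trajectory can close. Three observations lead to the answer.

**(1). A log does not separate noise from data.** Gradients that came from random sampling could equally have come from deterministic clients. A valid certificate has to cover both explanations.

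**(2). Convex losses can align noise, but only slowly.** Curvature that is invisible in the log can rotate the gap between the two models, so that successive fluctuations add up. It can make about $\sqrt t$ turns, each collecting a fluctuation of size $t^{1/4}$. This gives the exponent $3/4$.

**(3). An asymmetric network turns noise into drift.** Identical clients can use their samples as random names and learn their position in the network. A convex loss can then push different positions differently. Two exchanges of names detect every failure of transitivity.

**Our Contributions.** For convex smooth losses, a constant step size, and identical clients, with no bound on the dimension or the initial gap, we prove the following.

- On every fixed network, every valid certificate is $\Omega(t^{3/4})$ on some instance, and $\Omega(t)$ unless the network is transitive (Theorem 4.3). The same bound applies to the Gaussian noise level of any unlearning rule that uses only the log (Corollary 4.4).
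- An explicit certificate matches these bounds up to a logarithmic factor, in both the horizon and the step size (Theorem 4.5).
- Reshuffling the clients' positions in each round gives the $\tilde O(t^{3/4})$ rate on any network (Corollary 4.6).

## 2. Related Work

*Table 1.* Worst-case growth on identical convex clients at a fixed step size.

| QUANTITY | NETWORK | GROWTH |
|---|---|---|
| SIFU bound | server | $\Theta(t)$ |
| TRACE-DU bound (see Appendix A.2) | deleted client's row is not uniform | $\Theta(t)$ |
| **Best certificate (this work)** | not transitive | $\tilde\Theta(t)$ |
| **Best certificate (this work)** | transitive, including a server | $\tilde\Theta(t^{3/4})$ |
| True sensitivity | any | $O(\sqrt t)$ |

**Machine Unlearning** SIFU and TRACE-DU are the closest works, and both rest on the stability of SGD (Hardt et al., 2016). Benarroch et al. (2026) also accumulate norms along a trajectory to obtain per-instance guarantees. Mu and Klabjan (2025) rewind using worst-case bounds, and Heinzler et al. (2026) calibrate noise to the retained data. Recent lower bounds concern excess risk (Regehr et al., 2026), memorization (Radić et al., 2026), and instance-adaptive error in retroactive algorithms (Kaplan et al., 2026). We know of no published lower bound on the growth of trajectory-based certificates. Our question resembles that of adaptive confidence intervals (Low, 1997): validity is required on a large class, and size is measured on a small one.

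**Decentralized Learning** Convergence analyses usually describe the network by its spectral gap (Koloskova et al., 2020). Versini et al. (2026) expand the stationary bias and variance of decentralized SGD in the step size. The invariant we need comes instead from two-fold automorphisms (Lauri et al., 2014). Symmetry, and random names as a way to break it, are classical themes in anonymous networks (Angluin, 1980; Itai and Rodeh, 1990). Other borrowed tools are credited where they are used.

## 3. Preliminaries

**Decentralized Learning** There are $N\ge3$ clients, indexed by $[N]$. They run $t$ rounds of $K$ local steps, so $n=Kt$. Client $c$ is to be deleted. Training uses a matrix $Q$ on $[N]$, and retraining uses a matrix $\tilde Q$ on $[N]\setminus\{c\}$. We write $J$ for the uniform averaging matrix of either size.

**Assumption 3.1.** $Q$ and $\tilde Q$ are symmetric and doubly stochastic, with $\rho:=\|Q-J\|^2<1$ and $\tilde\rho:=\|\tilde Q-J\|^2<1$.

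An *instance* consists of a dimension $d$, a common initial point $x_0$, and a finite list of losses $F_i(\cdot,\xi)$ for each client, with average $f_i$.

**Assumption 3.2.** Every loss is convex and $L$-smooth, and $\eta:=\gamma L\in(0,1]$.

Both assumptions hold throughout. Let $W_s=Q$ when $K$ divides $s+1$, and $W_s=I$ otherwise. With independent uniform samples $\xi_{i,s}$, training is
$$g_{i,s}=\nabla F_i(x_{i,s},\xi_{i,s}),\qquad x_{i,s+1}=\sum_j (W_s)_{ij}(x_{j,s}-\gamma g_{j,s}).\tag{1}$$

**Decentralized Unlearning** The retrained iterates $\omega_{i,s}$, $i\ne c$, follow (1) with the same samples and with matrices $\tilde W_s$ built from $\tilde Q$. A bar denotes the average over the clients of a run. As in Wu et al. (2026), the sensitivity is $\mathcal S=\|\bar\omega_n-\bar x_n\|$.

An instance has *noise at most $\sigma$* if $\|\nabla F_i(x,\xi)-\nabla f_i(x)\|\le\sigma$ for every $\xi$ and every $x$ at which client $i$ can take a gradient in either run. This implies the light-tail assumption of Wu et al. An instance is *homogeneous* if all clients hold the same list.

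**Definition 3.3** (Certificate). The *log* is the collection of all $x_{i,s}$ and $g_{i,s}$. A *certificate* is a possibly randomized function $\mathcal C$ of the log and of $(Q,\tilde Q,K,c,\gamma,L,\sigma)$. It is *$\beta$-sound* if $\mathbb P(\mathcal S\le\mathcal C)\ge1-\beta$ on every instance with noise at most $\sigma$, homogeneous or not.

Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $Q$, $\tilde\rho$ and $K$.

## 4. Our Results

### 4.1. The Symmetry Order of a Network

A *two-fold automorphism* of $Q$ is a pair of permutations $(\pi,\pi')$ with $Q_{\pi(a)\pi'(b)}=Q_{ab}$ for all $a,b$. The first components $\pi$ form a group. We call $Q$ *transitive* if this group acts transitively on $[N]$. Equivalently, the weighted bipartite double cover of $Q$ is vertex-transitive.

Each such $\pi$ preserves $Q^2$. If $Q$ is positive semidefinite, $\pi$ also preserves the square root $Q$, so transitivity is then ordinary vertex-transitivity.

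**Definition 4.1** (Symmetry order). Set $r=\infty$ if $Q$ is transitive. Otherwise, set $r=1$ if some power of $Q$ has two rows that are not rearrangements of each other, and $r=2$ if no power does. With the convention $\eta^\infty=0$, define
$$\mathcal R_n=\gamma\sigma\big(\eta^{1/4}n^{3/4}+\eta^r n\big).\tag{2}$$

A standard stability argument bounds the true sensitivity independently of $r$.

**Proposition 4.2.** *On every homogeneous instance with noise at most $\sigma$, $\mathbb E\mathcal S\le2\gamma\sigma\sqrt n$.*

### 4.2. A Lower Bound for Every Certificate

**Theorem 4.3.** *There are $\kappa_0,A>0$, depending only on $Q$ and $K$, such that the following holds whenever $\eta n\ge A$. There is a homogeneous instance of dimension $O(n)$, with noise at most $\sigma$, for which:*

1. *With probability at least $0.9$, its log is also the log of two instances that have one loss per client and whose retrained models $\bar\omega_n$ are at least $2\kappa_0\mathcal R_n$ apart.*
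2. *Every $\beta$-sound certificate satisfies $\mathbb P(\mathcal C\ge\kappa_0\mathcal R_n)\ge0.9(1-\beta)$.*

Part 1 also rules out a remedy that corrects the model from the log before perturbing it.

**Corollary 4.4.** *Let a rule compute a noise level $\nu>0$ deterministically from the log, and output a random model using only the log. Suppose that, on every instance with one loss per client, the output is $(\epsilon,\delta)$-indistinguishable from $\bar\omega_n+\mathcal N(0,\nu^2I)$, with $\delta\le1/4$. Then, on the instance of Theorem 4.3, with probability at least $0.9$,*
$$\nu\ge\kappa_0\mathcal R_n\big/\sqrt{2(\epsilon+\ln2)}.$$

### 4.3. A Matching Certificate

Let the retained clients replay their logged gradients over the new network:
$$y_{i,0}=x_0,\qquad y_{i,s+1}=\sum_{j\neq c}(\tilde W_s)_{ij}(y_{j,s}-\gamma g_{j,s}).$$
This needs no new gradient evaluations. Since mixing preserves averages,
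$$D_s:=\bar y_s-\bar x_s=\sum_{p<s}e_p,\qquad e_p:=\frac{\gamma}{N-1}(g_{c,p}-\bar g_p).\tag{3}$$
Minimizing over paths $w_0,\dots,w_n\in\mathbb R^d$ with $w_0=0$ and $w_n=D_n$, define
$$\Psi=\min_{w}\Bigg\{\sum_{s<n}\|w_{s+1}-w_s\|+\Big(\frac{\eta}{N-1}\sum_{s<n}\sum_{i\ne c}\|y_{i,s}-x_{i,s}-w_s\|^2\Big)^{1/2}\Bigg\}.\tag{4}$$
This is a form of total-variation denoising (Rudin et al., 1992). The trend $w$ is charged its length, while fluctuations around it are charged only in root-sum-square. With exact averaging and $K=1$, the choice $w=D$ recovers the convex SIFU bound.

**Theorem 4.5.** *On every instance and every sample path, $\mathcal S\le\Psi$. If $\eta n\ge1$, then on every homogeneous instance with noise at most $\sigma$,*
$$\mathbb E\Psi\lesssim\mathcal R_n\log^{3/2}(2n).$$

**Corollary 4.6.** *Suppose that each training round relabels $Q$ by an independent uniform permutation. Then Theorem 4.5 holds with $r=\infty$, whatever the order of $Q$.*

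All proofs are in Appendix A.1.

## 5. Examples

**The spectral gap does not determine the rate.** For a connected graph, take $Q=I-\mathrm{Lap}/(2d_{\max})$, which is positive semidefinite.

- Rings, tori and hypercubes have $r=\infty$.
- Every irregular graph has $r=1$, because its rows have different support sizes.
- The Chang graphs on 28 vertices are strongly regular but not vertex-transitive (Brouwer and Van Maldeghem, 2022). Every power of $Q$ is a combination of $I$, $J$ and the adjacency matrix, so $r=2$.

For $0<\theta\le1$, the matrix $J+\theta(Q-J)$ has $k$-th power $J+\theta^k(Q^k-J)$. It therefore has the same order as $Q$, and its spectral parameter is $\theta^2\rho$. So for $N=28$, all three orders occur at every sufficiently small $\rho>0$.

**Checkpoint depth.** Fix the step size and a large sensitivity threshold $\Gamma$. Consider the latest prescribed round that a $0$-sound certificate can pass with probability $1/2$ on all homogeneous instances with noise at most $\sigma$. It is $\tilde\Theta(\Gamma^{4/3})$ on transitive networks and $\tilde\Theta(\Gamma)$ on all others. The true sensitivity would allow $\Omega(\Gamma^2)$.

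**Small step sizes.** If $\eta=n^{-a}$, the linear term dominates when $a<1/3$ for $r=1$, and when $a<1/7$ for $r=2$. At $a=1/2$, the optimal certificate is $\tilde\Theta(n^{1/8}\sigma/L)$ on every network. A sum of norms is then of order $n^{1/2}\sigma/L$, and the true sensitivity is $O(\sigma/L)$.

## 6. Conclusion

For homogeneous convex clients on a fixed network at a fixed step size, the worst-case linear growth of trajectory-aware bounds can be improved exactly when the network is transitive. The optimal exponent is then $3/4$. No certificate computed from the log reaches the exponent $1/2$ that bounds the true sensitivity.

# A. Appendix

## A.1. Details of Theoretical Results

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and let $\mathcal F_s$ be generated by the randomness before step $s$. Every convex $L$-smooth $F$ satisfies the co-coercivity inequality
$$\langle\nabla F(x)-\nabla F(x'),x-x'\rangle\ge\tfrac1L\|\nabla F(x)-\nabla F(x')\|^2.\tag{5}$$
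In particular, a gradient step with $\gamma\le1/L$ is nonexpansive.

A *staged* instance is one whose losses $F_{i,s}(\cdot,\xi)$ may depend on the step $s$. It is homogeneous if they do not depend on $i$.

**Lemma A.1.** *Let $(\pi,\pi')$ be a two-fold automorphism. Run a homogeneous staged instance from a common point at step $s$. Then $x_{i,p}$ and $x_{\pi(i),p}$ have the same law for every $p\ge s$.*

*Proof.* Since $Q$ is symmetric, $(\pi',\pi)$ is also a two-fold automorphism. Set $\pi_p=\pi$. Define $\pi_q$ for $q<p$ backwards, switching between $\pi$ and $\pi'$ at each mixing step. Then $(W_q)_{\pi_{q+1}(a)\pi_q(b)}=(W_q)_{ab}$. Hence $x_{\pi_q(a),q}$ satisfies (1) with the samples $\xi_{\pi_q(a),q}$, which are again independent and uniform. $\square$

### A.1.1. PROOF OF PROPOSITION 4.2

Let $f$ be the common objective. Fix $q$, and let $u_s$, $s\ge q$, be gradient descent on $f$ from $u_q=\bar x_q$. Consider $\mathbb E\frac1N\sum_i\|x_{i,s}-u_s\|^2$. Neither an exact gradient step nor mixing increases it. The conditionally centered noise adds at most $\gamma^2\sigma^2$ per step. With $V_q:=\mathbb E\frac1N\sum_i\|x_{i,q}-\bar x_q\|^2$, this gives
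$$\mathbb E\frac1N\sum_i\|x_{i,s}-u_s\|^2\le V_q+(s-q)\gamma^2\sigma^2.\tag{6}$$
Taking $q=0$ yields $\|\bar x_n-u_n\|_{L^2}\le\gamma\sigma\sqrt n$. The same bound holds for $\bar\omega_n$, and the triangle inequality finishes the proof. $\square$

### A.1.2. PROOF OF THEOREM 4.3

**Step 1: staged instances suffice.** We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(p_a,g_a,f_a)$ are the points, gradients and values of a convex $L$-smooth function if and only if, for all $a,b$,
$$f_a-f_b-\langle g_b,p_a-p_b\rangle-\tfrac1{2L}\|g_a-g_b\|^2\ge0.\tag{7}$$

Given a staged instance, let $\mathcal X$ be the finite set of points reachable by any client in either run. Put $\lambda=L/(2n)$ and $z_s=(1-\gamma\lambda)^sz_0$. For each $(i,\xi)$, take the triple $(0,0,0)$ together with
$$\Big((x,z_s),\ \big(\nabla F_{i,s}(x,\xi),\lambda z_s\big),\ F_{i,s}(x,\xi)+\tfrac\lambda2z_s^2\Big),\qquad x\in\mathcal X,\ s<n.$$
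The left side of (7) is a term independent of $z_0$ plus $\frac\lambda2(1-\frac\lambda L)(z_a-z_b)^2$. For two triples with the same $s$, the first term is nonnegative. For any other two distinct triples, the second term tends to infinity with $z_0$. So (7) holds for all large $z_0$.

The interpolants form an ordinary instance whose runs are $(x_{i,s},z_s)$ and $(\omega_{i,s},z_s)$. The noise bound and the number of losses are preserved. Homogeneity is preserved by using the same interpolants for all clients.

One value of $z_0$ serves any finite family of staged instances, and equal logs then remain equal. Only finitely many logs arise below, so it suffices to prove Part 1 for staged instances.

**Step 2: twins of a log.** Fix a log and symmetric matrices $0\preceq H_s\preceq LI$. Its *twin* gives client $i$ the single staged loss
$$\langle g_{i,s},x\rangle+\tfrac12(x-x_{i,s})^\top H_s(x-x_{i,s}).$$
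By induction, the twin produces the same log. Let $\Delta_s=\bar\omega_s-\bar x_s$ in the twin, and let $o_s=(x_{c,s}-\bar x_s)/(N-1)$. The average of $x_{i,s}$ over $i\ne c$ is $\bar x_s-o_s$, so
$$\Delta_{s+1}=(I-\gamma H_s)\Delta_s+e_s-\gamma H_so_s,\qquad\Delta_0=0.\tag{8}$$
If vectors $a_s$ satisfy $a_s=(I-\gamma H_s)a_{s+1}$, telescoping gives
$$\langle a_n,\Delta_n\rangle=\sum_{s<n}\langle a_{s+1},e_s\rangle-\sum_{s<n}\langle a_{s+1}-a_s,o_s\rangle.\tag{9}$$

**Step 3: the term $\eta^{1/4}n^{3/4}$.** In $\mathbb R^2$, give every client the losses $\sigma\xi x^{(1)}$ with $\xi=\pm1$. The first coordinates $e_s^{(1)}$ are independent linear combinations of random signs, with variance $\gamma^2\sigma^2/(N(N-1))$. Gradients have norm $\sigma$, so summing a geometric series in $\sqrt\rho$ gives $\|o_s\|\lesssim\gamma\sigma$ on every sample path.

We turn $a_s$ by many small contractions, as in the Zeno effect (Aharonov and Vardi, 1980). Let $b$ be a unit vector and $b^\perp$ either of its unit normals. Put $v=b^\perp-(\eta n)^{-1/2}b$ and $H=\frac L2vv^\top$. For $\eta n\ge1$ we have $0\preceq H\preceq LI$, and
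$$(I-\gamma H)b=\big(1-\tfrac1{2n}\big)b+\tfrac12\sqrt{\eta/n}\;b^\perp.$$
This turns $b$, in the direction of our choice, by a fixed angle $\varphi\in[\frac13\sqrt{\eta/n},\sqrt{\eta/n}]$. It multiplies the length by a fixed factor in $[1-\frac1{2n},1]$. The choice $H=0$ leaves $b$ unchanged.

Consequently, for any angles $\phi_s$ with $\phi_n=0$ and increments in $\{0,\pm\varphi\}$, some twin realizes
$$a_s=\varrho_s(\sin\phi_s,\cos\phi_s),\qquad \varrho_n=1,\qquad\tfrac12\le\varrho_s\le1,\qquad\|a_{s+1}-a_s\|\le\sqrt{\eta/n}.$$
The lengths $\varrho_s$ depend only on which increments are nonzero.

Let $\ell=\lfloor1/\varphi\rfloor\asymp\sqrt{n/\eta}$ and $m=\lfloor n/(2\ell)\rfloor$. For large $\eta n$ we have $m\asymp\sqrt{\eta n}$. Given signs $\theta_0,\dots,\theta_{m-1}$, set
$$\phi_{2\ell j+k}=\theta_j\varphi\min(k,2\ell-k)\qquad(0\le k\le2\ell),$$
and $\phi_s=0$ for $s\ge2\ell m$. The first sum in (9) equals $\sum_j\theta_jY_j$, where
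$$Y_j=\sum_{k=1}^{2\ell}\varrho_{2\ell j+k}\,\sin\!\big(\varphi\min(k,2\ell-k)\big)\,e^{(1)}_{2\ell j+k-1}.$$

The $Y_j$ are independent and do not depend on $\theta$. Since $\varphi\ell\in[\frac12,1]$, at least $\ell$ of the weights are at least $\frac12\sin\frac14$. Thus $\mathbb EY_j^2\asymp\ell\gamma^2\sigma^2$, and Khintchine's inequality gives $\mathbb E|Y_j|\asymp\gamma\sigma\sqrt\ell$. By Chebyshev's inequality, for large $m$, with probability at least $0.9$,
$$\sum_j|Y_j|\gtrsim\gamma\sigma m\sqrt\ell\asymp\gamma\sigma\eta^{1/4}n^{3/4}.$$

The second sum in (9) is $O(\gamma\sigma\sqrt{\eta n})$. This is smaller by a factor $(\eta/n)^{1/4}\le(\eta n)^{-1/4}$. Take the twin with $\theta_j=\operatorname{sign}Y_j$, breaking ties arbitrarily, and the twin with the opposite signs. Both have $a_n=(0,1)$. Their retrained models are therefore at distance $\gtrsim\gamma\sigma\eta^{1/4}n^{3/4}$.

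**Step 4: reading with a convex loss.** From now on, $Q$ is not transitive. We use blocks of coordinates as registers, all initially zero. Storing information in the iterates of a convex problem is a familiar lower-bound device (Amir et al., 2021).

Let $\psi$ be a map on a finite set of vectors $\mathcal U$. Choose a smooth, compactly supported $P(u,v)$ that equals $\langle\psi(u_0),v\rangle$ near $\{u_0\}\times\{\|v\|\le2\}$ for each $u_0\in\mathcal U$. Choose $\kappa\in(0,1]$ with $\kappa\|\nabla P\|\le1$ and $\kappa\|\nabla^2P\|\le\frac12$ everywhere. For any scale $\tau>0$, the *reading loss*
$$\tfrac L4\big(\|u\|^2+\|v\|^2\big)-\kappa L\tau^2P(u/\tau,v/\tau)$$
has Hessian between $0$ and $LI$. If $u/\tau\in\mathcal U$ and $\|v\|\le2\tau$, a gradient step performs
$$v\leftarrow(1-\eta/2)v+\kappa\eta\tau\,\psi(u/\tau).\tag{10}$$
Each reading thus loses a factor of order $\eta$ in scale. We use finitely many maps $\psi$, all determined by $Q$, so one $\kappa$ serves for all of them.

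**Step 5: clients detect their position.** Samples are uniform on $[N]$, and $\mathbf 1_a$ denotes a standard basis vector. All losses are zero except those specified, each of which acts at the last local step of a round.

We construct a register at scale $\tau_r\asymp\eta^{r-1}\gamma\sigma$, a target value $u^\star$, and a nonempty proper subset $O\subset[N]$ with the following property.

> (∗) Client $i$ holds $\tau_ru^\star$ with a common probability $p>0$ if $i\in O$, and with probability $0$ otherwise. The number $p$ depends only on $Q$.

Begin with the loss $-\frac\sigma2\langle\mathbf 1_\xi,u\rangle$ on a fresh register $u\in\mathbb R^N$. Client $j$ writes $\tau_1\mathbf 1_{\alpha(j)}$, where $\alpha(j)$ is its sample and $\tau_1=\gamma\sigma/2$.

*Case $r=1$.* Choose $k$ such that the rows of $Q^k$ are not all rearrangements of each other. After $k$ mixings, client $i$ holds $\tau_1\sum_j(Q^k)_{ij}\mathbf 1_{\alpha(j)}$. Let $u^\star$ be a row of $Q^k$ with the largest support. Let $O$ consist of the clients whose rows are rearrangements of $u^\star$.

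If client $i$ holds $\tau_1u^\star$, maximality forces $\alpha$ to be injective on the support of row $i$. Hence $i\in O$. The registers of clients in $O$ have the same law, and the event $\alpha=\mathrm{id}$ shows that $p>0$.

*Case $r=2$.* After one mixing, client $j$ holds $\tau_1u_j$, where $u_j=\sum_lQ_{jl}\mathbf 1_{\alpha(l)}$ ranges over a finite set $\mathcal U$. It draws a new sample $\alpha'(j)$. It then applies (10) to a fresh register in $\mathbb R^{[N]\times\mathcal U}$, with $\psi(u)=\mathbf 1_{(\alpha'(j),u)}$.

Put $\tau_2=\kappa\eta\tau_1$. Choose an even $k$ for which $Q^k$ has positive entries, which is possible because $Q^k\to J$. After $k$ mixings, client $i$ holds
$$\tau_2\sum_j(Q^k)_{ij}\mathbf 1_{(\alpha'(j),u_j)}.$$
Let $u^\star=\sum_j(Q^k)_{1j}\mathbf 1_{(j,Q_{j\cdot})}$, the normalized value at client $1$ when $\alpha=\alpha'=\mathrm{id}$. Let $O$ be the orbit of client $1$. It is proper because $Q$ is not transitive. By Lemma A.1, all clients in $O$ hit the target with the same probability $p>0$.

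Conversely, suppose that client $i$ hits the target.

- Comparing supports shows that $\alpha'$ is a bijection and that $u_j=Q_{\alpha'(j)\cdot}$ for all $j$.
- Summing this identity over $j$ shows that $\sum_l\mathbf 1_{\alpha(l)}$ is the all-ones vector. So $\alpha$ is a bijection too.
- Therefore $Q_{\alpha'(j)\alpha(l)}=Q_{jl}$. The pair $(\alpha',\alpha)$ is a two-fold automorphism, and $\alpha'$ preserves $Q^2$ and hence $Q^k$.
- Comparing coefficients gives $(Q^k)_{1\alpha'(j)}=(Q^k)_{ij}=(Q^k)_{\alpha'(i)\alpha'(j)}$ for all $j$.

So rows $1$ and $\alpha'(i)$ of $Q^k$ agree. Since $\ker Q^k=\ker Q$, the same two rows of $Q$ agree. Exchanging these rows while fixing the columns is a two-fold automorphism. Hence $\alpha'(i)\in O$, and so $i\in O$. This proves (∗).

In both cases, the sample-dependent part of each gradient has norm at most $\sigma/2$ everywhere. The noise is therefore at most $\sigma$.

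**Step 6: the term $\eta^rn$.** Divide training into $M=\lfloor t/T\rfloor$ epochs of $T\ge k+2$ rounds, with zero losses in any remaining rounds. Each epoch runs Step 5 on fresh registers and then performs a *test*. The test is (10) with $\tau=\tau_r$, with $\psi$ the indicator of $u^\star$, and with one scalar output register $v$ shared by all epochs. Its loss does not depend on the sample.

Let $I_i$ indicate that client $i$ hits the target, and put $\mu=\kappa\eta\tau_r\asymp\eta^r\gamma\sigma$. The test performs $v_i\leftarrow(1-\eta/2)v_i+\mu I_i$. Hence $0\le v_i\le2\mu/\eta\le2\tau_r$ at all times, as (10) requires. The vectors $(I_i)_i$ are i.i.d. across epochs, and by (∗),
$$\chi:=|\mathbb E(I_c-\bar I)|=p\,\big|\mathbb 1[c\in O]-|O|/N\big|\ge p/N.$$

The $v$-coordinate of $e_s$ vanishes except at tests, where
$$(N-1)e_s^{(v)}=-\mu(I_c-\bar I)+\tfrac\eta2(v_c-\bar v).$$
Consecutive tests are $T$ mixings apart, so the last term is at most $\mu\sqrt N\rho^{T/2}$ in absolute value. Choose $T$ with $\sqrt N\rho^{T/2}\le\chi/4$. For large $M$, Chebyshev's inequality shows that the sum of $I_c-\bar I$ over the epochs has absolute value at least $M\chi/2$ with probability at least $0.9$. On this event,
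$$|D_n^{(v)}|\ge\frac{\mu M\chi}{4(N-1)}\gtrsim\mu n.\tag{11}$$

By (8), the twin with $H_s=0$ has $\Delta_n^{(v)}=D_n^{(v)}$. The twin with $H_s=LI$ has $|\Delta_n^{(v)}|\le2\mu/\eta$, because $|e_s^{(v)}|\le\mu$ and $\eta|o_s^{(v)}|\le\mu$. For large $\eta n$, their retrained models are at distance $\gtrsim\mu n\asymp\gamma\sigma\eta^rn$.

**Step 7: conclusion.** Use Step 3 or Step 6, according to which term of (2) is larger, and then apply Step 1. This proves Part 1.

For each log covered by Part 1, the triangle inequality shows that one of the two twins has $\mathcal S\ge\kappa_0\mathcal R_n$. That twin has no noise and always produces this log. A $\beta$-sound certificate must therefore output at least $\kappa_0\mathcal R_n$ on this log with probability at least $1-\beta$. Averaging over logs proves Part 2. $\square$

### A.1.3. PROOF OF COROLLARY 4.4

The rule has the same $\nu$ and the same output law on both twins. The bisector of their retrained models bounds two closed half-spaces, and the output lies in one of them with probability at least $1/2$. The retrained model on the other side is at distance at least $\kappa_0\mathcal R_n$ from that half-space. Indistinguishability and the Gaussian tail bound give
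$$\tfrac12\le\tfrac12\exp\!\Big(\epsilon-\frac{\kappa_0^2\mathcal R_n^2}{2\nu^2}\Big)+\tfrac14,$$
which rearranges to the claim. $\square$

### A.1.4. PROOF OF THEOREM 4.5

**Soundness.** Fix a feasible path $w$. For $i\neq c$, put
$$Z_{i,s}=\omega_{i,s}-y_{i,s}+w_s,\qquad B_{i,s}=y_{i,s}-x_{i,s}-w_s,\qquad h_{i,s}=\nabla F_i(\omega_{i,s},\xi_{i,s})-g_{i,s}.$$
Since $Z+B=\omega-x$, inequality (5) and $\gamma\le1/L$ give, for each $i$ and $s$,
$$\|Z-\gamma h\|^2\le\|Z\|^2-\tfrac\gamma L\|h\|^2+2\gamma\langle h,B\rangle\le\|Z\|^2+\eta\|B\|^2.$$
Let $|\cdot|$ be the root mean square over retained clients. We have $Z_{s+1}=\tilde W_s(Z_s-\gamma h_s)+w_{s+1}-w_s$, so
$$|Z_{s+1}|\le\sqrt{|Z_s|^2+\eta|B_s|^2}+\|w_{s+1}-w_s\|.$$
Induct from $Z_0=0$, using $\sqrt{(a+b)^2+z}\le a+\sqrt{b^2+z}$ for $a,b,z\ge0$. This bounds $|Z_n|$ by the objective in (4). Finally, $\bar Z_n=\bar\omega_n-\bar x_n$, so $\mathcal S\le|Z_n|$.

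**Moments on a homogeneous instance.** The disagreement $V_s$ equals $\frac1{2N^2}\sum_{i,j}\mathbb E\|x_{i,s}-x_{j,s}\|^2$. The common exact gradient step does not increase it. Noise adds at most $\gamma^2\sigma^2$ per step, and mixing multiplies it by at most $\rho$. Hence
$$V_s\le K\gamma^2\sigma^2/(1-\rho).\tag{12}$$
Smoothness then gives $\|g_{i,s}-g_{j,s}\|_{L^2}\lesssim\sigma$. Summing a geometric series in $\sqrt{\tilde\rho}$ gives $\|y_{i,s}-\bar y_s\|_{L^2}\lesssim\gamma\sigma$. Consequently,
$$\|e_s\|_{L^2}\lesssim\gamma\sigma,\qquad\|y_{i,s}-x_{i,s}-D_s\|_{L^2}\lesssim\gamma\sigma.\tag{13}$$

**Block sums.** We claim that whenever $s+\ell\le n$,
$$\|D_{s+\ell}-D_s\|_{L^2}\lesssim\Lambda_\ell:=\gamma\sigma\big(\sqrt\ell+\eta^r\ell\big)\log^{3/2}(2n).\tag{14}$$

*Case $r=1$.* We have
$$\mathbb E[e_p\mid\mathcal F_p]=\frac{\gamma}{N-1}\Big(\nabla f(x_{c,p})-\frac1N\sum_i\nabla f(x_{i,p})\Big).\tag{15}$$
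By (12), this has $L^2$ norm $\lesssim\eta\gamma\sigma$. The remainders are martingale differences, so (13) gives (14).

*Case $r=2$.* Let $k$ be the least positive multiple of $K$ with $\rho^{k/(2K)}\le1/n$. Then $k\lesssim\log(2n)$. Fix $p$, put $q=\max(p-k,0)$, and take $u_s$ as in (6). Define
$$\hat x_{i}=\bar x_q-\gamma\sum_{s=q}^{p-1}\sum_j(W_{p-1}\cdots W_s)_{ij}\nabla F(u_s,\xi_{j,s}).$$
Given $\mathcal F_q$, the inner sums are independent across $s$. Each is a weighted sum of i.i.d. vectors, and its weights form row $i$ of a power of $Q$. These rows are rearrangements of each other. So the conditional law of $\hat x_i$ does not depend on $i$.

Unroll (1) from step $q$ and compare it with $\hat x_i$. The initial disagreement is zero if $q=0$, and otherwise contracts by a factor at most $1/n\le\eta$. By (6), each of the at most $k$ gradient terms contributes $\lesssim\eta\sqrt k\,\gamma\sigma$. Thus $\|x_{i,p}-\hat x_i\|_{L^2}\lesssim\eta k^{3/2}\gamma\sigma$.

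Replacing $x_{i,p}$ by $\hat x_i$ on the right of (15) gives a quantity with mean zero given $\mathcal F_q$. By smoothness,
$$\|\mathbb E[e_p\mid\mathcal F_q]\|_{L^2}\lesssim\eta^2k^{3/2}\gamma\sigma.$$
The remainders $e_p-\mathbb E[e_p\mid\mathcal F_q]$ are orthogonal when their indices differ by more than $k$. A sum of $\ell$ of them has norm $\lesssim\gamma\sigma\sqrt{k\ell}$. This proves (14).

*Case $r=\infty$.* Start a second run $x'$ at step $s$ from the common point $\bar x_s$, using the same samples. Let $g'$ and $e'$ be its gradients and increments. By Lemma A.1 and transitivity, $\mathbb E[e'_p\mid\mathcal F_s]=0$ for all $p\ge s$.

By (5), each step decreases $\sum_i\|x_{i,p}-x'_{i,p}\|^2$ by at least $\frac\gamma L\sum_i\|g_{i,p}-g'_{i,p}\|^2$. Therefore
$$\gamma^2\sum_{p\ge s}\sum_i\|g_{i,p}-g'_{i,p}\|^2\le\eta\sum_i\|x_{i,s}-\bar x_s\|^2.$$
Cauchy–Schwarz and (12) now give, for some $b\lesssim\gamma\sigma$ and all $s,\ell$,
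$$\|\mathbb E[D_{s+\ell}-D_s\mid\mathcal F_s]\|_{L^2}\le b\sqrt\ell.$$

We apply the doubling argument of Peligrad and Utev (2005), which builds on Maxwell and Woodroofe (2000). Put $m_\ell=\max_s\|D_{s+\ell}-D_s\|_{L^2}/\sqrt\ell$. Split a block of length $2\ell$ in half, and condition the cross term on the past at the midpoint. This gives $m_{2\ell}^2\le m_\ell^2+bm_\ell$, so $m_{2\ell}\le m_\ell+b/2$. With (13), $m_{2^j}\lesssim(j+1)\gamma\sigma$. Splitting a general block according to the binary expansion of its length proves (14).

**Choice of path.** Let $\ell=\lfloor\sqrt{n/\eta}\rfloor$, which lies in $[1,n]$. Take $w_s=D_{\ell\lfloor s/\ell\rfloor}$ for $s<n$, and $w_n=D_n$. This path has at most $\lceil n/\ell\rceil\lesssim\sqrt{\eta n}$ jumps. By (13) and (14), each jump and each $B_{i,s}$ has $L^2$ norm $\lesssim\Lambda_\ell$. Hence
$$\mathbb E\Psi\lesssim\sqrt{\eta n}\,\Lambda_\ell\le\mathcal R_n\log^{3/2}(2n).\qquad\square$$

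### A.1.5. PROOF OF COROLLARY 4.6

Include the past permutations in $\mathcal F_s$. Soundness, (12) and (13) use only double stochasticity and the spectral bounds, which relabeling preserves. Given $\mathcal F_s$, the restarted run $x'$ has exchangeable clients, so $\mathbb E[e'_p\mid\mathcal F_s]=0$. This was the only use of transitivity in the case $r=\infty$. $\square$

## A.2. Discussion

### A.2.1. SCOPE

The hard instances depend on the horizon, and Step 1 gives them a large initial optimality gap. The lower bound does not cover certificates that receive prior bounds on that gap or on heterogeneity, or that evaluate new gradients.

The certificate $\Psi$ uses the whole log, so it costs more to compute than the TRACE-DU bound. It bounds sensitivity only. We do not analyze what a data-dependent noise level or checkpoint itself reveals.

The constant obtained from Step 5 can be tiny, but many networks admit a simpler test. Suppose that $\chi:=|(Q^2)_{cc}-\operatorname{tr}(Q^2)/N|>0$. Let each client write a random sign into a scalar register, mix once, and test with $P(u,v)=u^2v$ near $[-1,1]\times[-2,2]$. Then $\kappa$ is an absolute constant, and Step 6 applies with $I_i=(\sum_jQ_{ij}\xi_j)^2\in[0,1]$, whose mean is $(Q^2)_{ii}$. For large $t$, (11) gives a drift of at least an absolute constant times $\eta\gamma\sigma\chi t/(NT)$. Here $T\ge2$ is any epoch length with $\sqrt N\rho^{T/2}\le\chi/4$.

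### A.2.2. COMPARISON WITH PRIOR WORK

For convex losses, Theorem 4.4 of Wu et al. (2026) proposes the bound
$$\Upsilon=\frac1{N-1}\sum_{p<t}\|x_{c,Kp}-\bar x_{Kp}\|.$$
By (12), $\mathbb E\Upsilon\lesssim\gamma\sigma t$ on homogeneous instances. If row $c$ of $Q$ is not uniform, Khintchine's inequality shows that every term with $p\ge1$ has mean $\gtrsim\gamma\sigma$ on the instance of Step 3. The same reasoning applies to SIFU, which measures the deviation before averaging. This justifies the first two rows of Table 1.

As printed, $\Upsilon$ is not always sound. For $Q=J$ it is identically zero. Yet with $K=t=1$, $x_0=0$, $f_c(x)=\frac L2(x-1)^2$ and all other losses zero, the sensitivity is $\eta/N$. None of our proofs relies on that theorem, and $\Psi$ is a valid replacement in the convex case with $\gamma\le1/L$.
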